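# Bernstein Polynomials and Learning with Arbitrary Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The redundancy of a code that is learned from a sample is the difference of a leave-one-out regret and the error of a Bernstein polynomial. We determine the minimax regret of an arbitrary model on samples of length at most $n$, up to a factor 12, by an explicit sum of square roots of Bernstein basis polynomials. Among convex models of dimension $d$ its largest value is exactly $n\log(1+d/n)$, and a one-sided estimate of Voronovskaja type yields the redundancy $d/(2n)$ outside a boundary layer. The source need not belong to the model, and likelihood ratios need not be bounded.

*Key words:* Bernstein polynomials, universal encoding, leave-one-out regret, Laplace's rule, Shtarkov sum

## 1 Introduction

Let $\mathcal F$ be a *model*, i.e., a set of distributions on a finite alphabet $\mathcal X$. The convex function

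$$W(u):=\sup_{f\in\mathcal F}\sum_j u_j\log f_j \tag{1.1}$$

is the negative of the best expected code length that the model offers for a source $u$. Suppose that $u$ is unknown, and that a rule $q$ has to encode the last of $n$ independent symbols after reading the others. Rules will not depend on the order of their sample. The *redundancy* of $q$ relative to the model is

$$R_n(q,u):=W(u)-E\log q(X_n\mid X_1,\dots,X_{n-1}).$$

For $x\in\mathcal X^n$ let $x^{(i)}$ be the sequence without its $i$-th entry, and define the maximal likelihood and the *leave-one-out regret* by

$$F(x):=\sup_{f\in\mathcal F}\prod_{i}f(x_i),\qquad \rho_q(x):=\log F(x)-\sum_{i}\log q(x_i\mid x^{(i)}).$$

Let $B_\alpha(u)=\binom n\alpha u^\alpha$, $|\alpha|=n$, be the Bernstein basis and $B_n$ the Bernstein operator. By symmetry,

$$R_n(q,u)=\frac1n E\rho_q(X)-\{B_n[W](u)-W(u)\} \tag{1.2}$$

whenever the terms are finite. In any case $R_n(q,u)\le\frac1n\max\rho_q$ for every source with $W(u)>-\infty$.

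If $\mathcal F$ consists of all distributions on $d+1$ symbols, then $-W$ is the entropy. For this model Braess and Sauer [5], following Forster and Warmuth [10], estimated both terms in (1.2) and proved that the minimax redundancy is asymptotic to $d/(2n)$. We ask what becomes of the two terms for other models.

The first term leads to the minimax regret

$$L_n:=\inf_q\ \max_{x:\,F(x)>0}\rho_q(x).$$

It was studied by Fogel and Feder [9], who found its asymptotics for the full simplex and bounds for classes of finite VC dimension. For sequential encoding the corresponding quantity is known for every model: it equals $\log\sum_\alpha\sup_f B_\alpha(f)$ by Shtarkov's formula [18]. Our main result, Theorem 1, is a counterpart of that formula for learning from a sample. If

$$S_n:=\max_p\ \log\sum_{|\alpha|=n}\Big(B_\alpha(p)\,\sup_{f\in\mathcal F}B_\alpha(f)\Big)^{1/2}, \tag{1.3}$$

where $p$ runs through all distributions, then the running maxima of $L_n$ and $S_n$ agree up to a factor 12. There is no assumption on the model, and the result carries over to supervised learning and to densities.

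The usual passage from sequential encoding to learning [21] loses a factor $\log n$ for parametric models. This factor can be removed if the source belongs to the model and the Kullback–Leibler and squared Hellinger distances are comparable there [12]. The characterization for conditional densities in [3] also requires a correct model and holds up to logarithms. Fractional powers of likelihoods, as in (1.3), were used in [11,22] for upper bounds on risks of Hellinger type. A general upper bound for incorrect models, based on stability, is given in [16].

For convex models of dimension $d$ we obtain exact constants. Laplace's rule has regret at most $n\log(1+d/n)$, and the simplex is an extremal case. For mixtures of $d+1$ arbitrary densities, a redundancy of order $d/n$ was established only recently [6], with a different estimator and with additional logarithms for sources outside the model. We also extend the interior estimate of [5] to the function (1.1). It shows that the second term in (1.2) removes one half of the first, except in a boundary layer of width $O(d/n)$. Finally, we evaluate (1.3) for models of pseudo-dimension $d$ on $k$ symbols and get the optimal order $d\log(ek/d)/n$.

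Two limitations should be stated. Inside the boundary layer our bound for general convex models is $d/n$, and we do not know whether a modified rule attains $d/(2n)$ there, as it does for the simplex. Moreover, the lower bound in Theorem 1 concerns individual sequences. For independent symbols the theorem gives only an upper bound.

## 2 The Regret of an Arbitrary Model

In this section the elements of $\mathcal F$ may be any nonzero, nonnegative vectors with sum at most 1. We set $L_0=S_0=0$ and

$$L_n^*:=\max_{0\le m\le n}L_m,\qquad S_n^*:=\max_{0\le m\le n}S_m .$$

**Theorem 1** *For every model and every $n\ge1$ we have $S_{2n}\le L_n$ and*

$$S_n^*\le L_n^*\le 12\,S_n^*. \tag{2.1}$$

Both quantities will be expressed by conditional entropies. Call a random sequence $X=(X_1,\dots,X_n)$ *admissible* if it is exchangeable and $F(X)>0$ almost surely. For such a sequence put

$$w:=\frac1nE\log F(X),\qquad H_t:=H(X_t\mid X_1,\dots,X_{t-1}),\qquad a_t:=w+H_t .$$

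Exchangeability implies $H_1\ge H_2\ge\dots\ge H_n$.

**Lemma 2** *The maximum of $na_n$ over all admissible sequences of length $n$ is $L_n$. Each such sequence satisfies*

$$E\log F(X_A)\ge |A|\,w\quad\text{for } A\subset\{1,\dots,n\},\qquad\quad sa_s\le L_s\quad\text{for } 1\le s\le n. \tag{2.2}$$

PROOF. Since $\rho_q$ is symmetric, its maximum is the maximum of

$$E\rho_q(X)=nw-nE\log q(X_n\mid X_1,\dots,X_{n-1})$$

over the compact convex set of admissible laws. It suffices to consider strictly positive rules, as we may mix any rule with a small multiple of the uniform distribution. The expression is then continuous, linear in the law, and convex in $q$. By the minimax theorem we may take the infimum over $q$ first, and this infimum is $na_n$.

For fixed $f$ and $x$, the average of $\sum_{i\in A}\log f(x_i)$ over all sets $A$ of size $m$ is $\frac mn\sum_i\log f(x_i)$. Hence the average of $\log F(x_A)$ is at least $\frac mn\log F(x)$, and exchangeability gives the first inequality in (2.2). The second follows from the first and the formula for $L_s$, applied to $(X_1,\dots,X_s)$. $\square$

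Collecting sequences with the same frequencies, we see that

$$S_m=\max_p\ \log\sum_{y\in\mathcal X^m}\sqrt{p^m(y)F(y)}, \tag{2.3}$$

where $p^m$ is the product measure. By Jensen's inequality, every random sequence $Y$ of length $m$ and every $p$ satisfy

$$E\log F(Y)+E\log p^m(Y)+2H(Y)\le 2S_m . \tag{2.4}$$

Equality holds if $p$ is a maximizer in (2.3) and the law of $Y$ is proportional to $\sqrt{p^mF}$.

PROOF OF THEOREM 1. For the lower bounds take a sequence of length $m$ that gives equality in (2.4). It is admissible, and $E\log p^m(Y)\le -mH_1$. Let $j=\lceil m/2\rceil$. Since the $H_t$ decrease and $2(j-1)\le m$,

$$2H(Y)=2\sum_{t=1}^mH_t\le 2(j-1)H_1+2(m-j+1)H_j\le mH_1+mH_j .$$

Together with (2.2) this yields $2S_m\le ma_j\le \frac mjL_j$. Hence $S_{2n}\le L_n$ and $S_n^*\le L_n^*$.

For the upper bound take an admissible sequence with $na_n=L_n$. Let $s=\lceil 3n/4\rceil$ and $m=n-s+1>n/4$. Conditionally on $X_1,\dots,X_{s-1}$, all entries of $Y=(X_s,\dots,X_n)$ have the same law $p$. We apply (2.4) to the conditional law of $Y$ with this $p$, and then average over the condition. In view of (2.2),

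$$2S_m\ge mw-mH_s+2\sum_{t=s}^nH_t\ge m(2a_n-a_s).$$

Therefore,

$$L_n=na_n\le\frac n{2s}L_s+\frac nmS_m\le\frac23L_n^*+4S_n^* .$$

The same bound holds for all shorter lengths. Since $L_n^*$ is finite, it follows that $L_n^*\le12S_n^*$. $\square$

Conditioning on some coordinates in order to make the others nearly independent is a known device; see in particular Austin [2]. Here it is combined with (2.2), which passes the advantage of the model on to both parts of the sample.

Formula (2.3) can be read as

$$e^{S_n}=\max_p E_p\big(F(X)/p^n(X)\big)^{1/2}. \tag{2.5}$$

Thus the regret of a model is bounded if and only if the square root of its maximal likelihood ratio has uniformly bounded expectation. The formula also gives a rule for combining models that is not apparent from the definition of $L_n$.

**Corollary 3** *For any models $\mathcal F_1,\dots,\mathcal F_M$,*

$$L_n^*(\mathcal F_1\cup\dots\cup\mathcal F_M)\le12\big(\max_j L_n^*(\mathcal F_j)+\log M\big).$$

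Indeed, the maximal likelihoods satisfy $\sqrt F\le\sum_j\sqrt{F_j}$, and we apply both inequalities in (2.1).

## 3 Extension to contexts and densities

In supervised learning each symbol comes with a context $z$ from a countable set, and a model consists of conditional distributions $f(\cdot\mid z)$. The rule encodes $x_i$ knowing $z_i$ and the other $n-1$ pairs. In the definitions of $L_n$ and (2.3) we take an additional supremum over $z_1,\dots,z_n$, and $p^n(x)$ becomes $\prod_ip(x_i\mid z_i)$ with an arbitrary conditional distribution $p$.

A second extension concerns densities with respect to a probability measure $\mu$ on any measurable space. Here sums become integrals, and the maximum over $x$ becomes an essential supremum.

**Theorem 4** *Theorem 1 holds for models with contexts, and for countable sets of densities.*

PROOF. A rule with contexts always knows the unordered list of all $n$ contexts. The problems for different lists are thus independent of each other, and we may assume that there are finitely many contexts. We repeat Section 2 with exchangeable sequences of pairs $(Z_i,X_i)$ and with

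$$H_t:=H(X_t\mid Z_1,\dots,Z_n,\ X_1,\dots,X_{t-1}).$$

These numbers still decrease. Lemma 2 remains true, since omitting $Z_{s+1},\dots,Z_n$ from the condition can only enlarge $H_s$.

In the upper bound we also condition on all contexts. Two of the remaining symbols have the same conditional law whenever their contexts agree. These laws therefore define a conditional distribution $p$, and $E\log p(X_t\mid Z_t)=-H_s$ for $t\ge s$. In the lower bound we put a maximizing list of contexts in random order, draw the symbols with weights $\sqrt{p^mF}$, and use $E\log p(X_1\mid Z_1)\le-H_1$. The other steps are unchanged.

For densities, approximate the first $l$ elements of $\mathcal F$ from below by simple functions, in such a way that the resulting models $\mathcal F_l$ satisfy $F_l\uparrow F$. Each $\mathcal F_l$ is equivalent to a model on the finite alphabet of its cells, because averaging $p$ or $q$ over cells does no harm by Jensen's inequality. Monotone convergence gives $S_n(\mathcal F_l)\uparrow S_n(\mathcal F)$.

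It remains to show that $L_n(\mathcal F_l)\uparrow L_n(\mathcal F)$. Let $c>\sup_lL_n(\mathcal F_l)$. Consider the functions $v\ge0$ in $L_2(\mu^n)$ that are symmetric in the first $n-1$ variables and satisfy

$$\int v(y,\cdot)^2\,d\mu\le1,\qquad \prod_iv(x^{(i)},x_i)^2\ge e^{-c}F_l(x)$$

almost everywhere. For $l=1,2,\dots$ they form a decreasing sequence of nonempty, bounded, closed, convex sets. By weak compactness these sets have a common element $v$. Any rule $q\ge v^2$ has regret at most $c$. $\square$

## 4 Convex Models

Let $K\subset\mathbb R^d$, $d\ge1$, be compact and convex with nonempty interior. Suppose that each symbol $x$, now from an arbitrary measurable space, determines a concave function $g_x:K\to[0,\infty)$ that does not vanish identically and depends measurably on $x$. Such a function is bounded, and it is positive in the interior of $K$. Convex sets of densities correspond to affine functions $g_x(\theta)=f_\theta(x)$.

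By *Laplace's rule* we mean the posterior mean for the uniform prior on $K$. For portfolios this is Cover's rule [7]. Writing $g_j$ for $g_{x_j}$, the rule chooses from the sample $x^{(i)}$ the parameter

$$\theta_i:=\frac1{Z_i}\int_K\theta\prod_{j\ne i}g_j(\theta)\,d\theta,\qquad Z_i:=\int_K\prod_{j\ne i}g_j(\theta)\,d\theta .$$

**Theorem 5** *For all $x_1,\dots,x_n$ and all $\theta^*\in K$,*

$$\frac1n\sum_{i=1}^n\frac{g_i(\theta^*)}{g_i(\theta_i)}\le1+\frac dn . \tag{4.1}$$

*In particular, every convex model of dimension $d$ satisfies $L_n\le n\log(1+d/n)$. Equality holds for the simplex.*

PROOF. We shrink $K$ towards $\theta^*$, as Blum and Kalai [4] did for the sequential problem, but we use the derivative with respect to the shrinking factor. Let $Z=\int_K\prod_jg_j$ and $0<t<1$. Since $(1-t)K+t\theta^*\subset K$, concavity gives

$$
\begin{aligned}
Z&\ge(1-t)^d\int_K\prod_j\big[(1-t)g_j(\theta)+tg_j(\theta^*)\big]\,d\theta\\
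&\ge(1-t)^{n+d}Z+t(1-t)^{n+d-1}\sum_ig_i(\theta^*)Z_i .
\end{aligned}
$$

We move the first term to the left, divide by $t$, and let $t\to0$ to obtain $\sum_ig_i(\theta^*)Z_i\le(n+d)Z$. By Jensen's inequality $g_i(\theta_i)\ge Z/Z_i$, which proves (4.1). The bound on the regret follows from the inequality between the geometric and arithmetic means.

On the simplex, a symbol that occurs $\alpha_j$ times in $x$ receives the probability $\alpha_j/(n+d)$ when one occurrence is left out. Hence the regret equals $n\log(1+d/n)$ for every $x$. Moreover, the rule is the conditional law of $X_n$ in an exchangeable sequence, namely the uniform mixture of all sources. By Lemma 2 no rule is better. $\square$

For independent symbols from any source, (4.1) becomes

$$E\,\frac{g_{X_n}(\theta^*)}{g_{X_n}(\theta_n)}\le1+\frac dn . \tag{4.2}$$

We note three consequences.

- The redundancy relative to all mixtures of $d+1$ arbitrary densities is at most $\log(1+d/n)$.
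- If the source belongs to a convex model of dimension $d$, the expected $\chi^2$-distance is at most $d/n$. For the simplex this bound is known, and it is asymptotically optimal [13].
- If a loss function $\lambda$ is $\eta$-exp-concave, the choice $g=e^{-\eta\lambda}$ gives an expected excess loss of at most $d/(\eta n)$. The bounds on the loss and its gradient that are customary in this setting, cf. [14], are not needed.

## 5 Estimate away from the Boundary

We now bound the second term in (1.2) for affine functions $g_x$. Differences such as $B_n[W]-W$ do not change if $g_x$ is multiplied by a positive factor depending on $x$. We may therefore normalize $g_x=1$ at a fixed interior point of $K$. Then the $g_x$ are uniformly bounded on $K$, and uniformly positive on compact subsets of its interior.

For a source $u$ we have $W(u)=\max_\theta E\log g_X(\theta)$, and $B_n[W](u)$ is the expectation of $W$ at the empirical distribution of $n$ independent symbols. Assume that the maximum defining $W(u)$ is attained at an interior point $\theta^*$. Set

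$$r_\theta:=\frac{g_X(\theta)}{g_X(\theta^*)},\qquad h(\theta,\theta')^2:=E\big(\sqrt{r_\theta}-\sqrt{r_{\theta'}}\big)^2,\qquad \delta:=\min_{\theta\in\partial K}h(\theta,\theta^*)^2 .$$

The gradient vanishes at $\theta^*$, so $Er_\theta=1$ for all $\theta$. For a source in the model, $\delta$ is its squared Hellinger distance from the boundary. For a binary source $(x,1-x)$ it is of the order $\min\{x,1-x\}$.

**Theorem 6** *Let $\varepsilon_n:=14^d e^{-n\delta/512}$. Then*

$$B_n[W](u)-W(u)\ge\Big(\frac d{2n}+\frac{d^2}{12n(n+1)}\Big)(1-\varepsilon_n), \tag{5.1}$$

*and the redundancy of Laplace's rule is at most $\frac d{2n}(1+\varepsilon_n)$.*

The proof in [5] uses Taylor polynomials of the entropy. Since $W$ has no closed form, we compare consecutive Bernstein polynomials, as in the classical proof of their monotonicity for convex functions [1].

For a sample of length $s\ge2$ let $\ell=\sum_j\log g_j$ and $\ell_i=\sum_{j\ne i}\log g_j$, and let $\hat\theta$ maximize $\ell$ on $K$. From $\sum_i\ell_i=(s-1)\ell$ it follows that

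$$B_{s-1}[W](u)-B_s[W](u)=\frac{E\,D_s}{s(s-1)},\qquad D_s:=\sum_{i=1}^s\Big[\max_K\ell_i-\ell_i(\hat\theta)\Big]\ge0 . \tag{5.2}$$

Call the sample *regular* if all maximizers of $\ell,\ell_1,\dots,\ell_s$ are interior points of $K$.

**Lemma 7** *A regular sample satisfies $D_s\ge\frac d2+\frac{d^2}{6s}$.*

PROOF. The vectors $y_j=\nabla g_j/g_j(\hat\theta)$ have sum zero. They span $\mathbb R^d$, since otherwise $\ell$ would be constant on a line through $\hat\theta$ and would have a maximizer on the boundary. Put

$$J=\sum_jy_jy_j^T,\qquad P_{ij}=y_i^TJ^{-1}y_j,\qquad c_i=P_{ii}.$$

The matrix $P$ is an orthogonal projection of rank $d$ with vanishing row sums. Hence

$$\sum_ic_i=d,\qquad c_i\le1-\frac1s,\qquad |P_{ij}|\le\sqrt{c_ic_j},\qquad\sum_{j\ne i}P_{ij}^2=c_i(1-c_i).$$

At the point $\hat\theta-J^{-1}y_i$ the function $g_j$ has the positive value $(1-P_{ij})g_j(\hat\theta)$. This point may lie outside $K$. However, the concave function $\ell_i$ has a maximizer in the interior of $K$, which is then a global one. Therefore,

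$$D_s\ge\sum_{i\ne j}\log(1-P_{ij})=d-\sum_{l\ge2}\frac1l\sum_{i\ne j}P_{ij}^l .$$

For $l\ge2$ we have $P_{ij}^l\le\frac12P_{ij}^2(c_i^{l-2}+c_j^{l-2})$, so the inner sum is at most $\sum_i(c_i^{l-1}-c_i^l)$. Ordering by powers, we get

$$D_s\ge\sum_i\sum_{l\ge1}\frac{c_i^l}{l(l+1)}\ge\frac d2+\frac16\sum_ic_i^2\ge\frac d2+\frac{d^2}{6s}.\qquad\square$$

**Lemma 8** *A sample of length $s$ is regular with probability at least $1-\varepsilon_s$.*

PROOF. We may assume that $\delta>0$ and $\theta^*=0$. Note that $h$ satisfies the triangle inequality and that $h^2$ is convex. Let

$$A:=\tfrac12\{\theta\in K:\ h(\theta,0)^2\le\delta\},\qquad\Lambda(\theta):=\prod_{j=1}^s\frac{g_j(\theta)}{g_j(0)} .$$

The set $A$ is a convex neighborhood of 0 in the interior of $K$, and $r_\theta=\frac12(1+r_{2\theta})\ge\frac12$ on $A$. If $\Lambda<\frac12$ on $\partial A$, then $\ell$ and all $\ell_i$ are smaller on $\partial A$ than at 0, and the sample is regular by concavity.

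Suppose instead that $\Lambda(\theta')\ge\frac12$ for some $\theta'\in\partial A$. We have $h(2\theta',0)^2=\delta$, and the inequality $|\sqrt{(1+r)/2}-1|\ge\frac14|\sqrt r-1|$ shows that $h(\theta',0)\ge\sqrt\delta/4$. Since $h(\cdot,0)^2\le\delta/2$ on $A$, every $\theta\in A$ satisfies $h(\theta,\theta')^2\le2\delta$. With $t=1/128$, the point $\theta''=(1-t)\theta'+t\theta\in A$ therefore satisfies

$$h(\theta'',0)\ge\frac{\sqrt\delta}4-\sqrt{2t\delta}=\frac{\sqrt\delta}8,\qquad\Lambda(\theta'')\ge\tfrac12\Lambda(\theta)^t .$$

Let $A'$ be the part of $A$ where $h(\cdot,0)^2\ge\delta/64$, and put

$$U:=\frac1{|A|}\int_{A'}\Lambda^{1/2}\,d\theta,\qquad V:=\frac1{|A|}\int_A\Lambda^{-1}\,d\theta .$$

Integration over the points $\theta''$ and Jensen's inequality give

$$U\ge2^{-1/2}\,t^d\,V^{-t/2}. \tag{5.3}$$

On the other hand, $E\sqrt{r_\theta}=1-\frac12h(\theta,0)^2$, and for $\theta\in A$,

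$$E\frac1{r_\theta}=1+E\frac{(1-r_{2\theta})^2}{2(1+r_{2\theta})}\le1+h(2\theta,0)^2\le1+\delta .$$

Thus $EU\le e^{-s\delta/128}$ and $EV\le e^{s\delta}$. We apply Markov's inequality to $U^{1/2}V^{t/4}$, followed by the inequalities of Cauchy–Schwarz and Jensen. The probability of (5.3) is then at most

$$2^{1/4}\,t^{-d/2}\,(EU)^{1/2}(EV)^{t/4}\le14^de^{-s\delta/512}.\qquad\square$$

PROOF OF THEOREM 6. By convexity $B_s[W]\ge W$ for all $s$. If $\varepsilon_n\ge1$, both assertions follow from this and Theorem 5. Otherwise we sum (5.2) over $s>n$ and insert the two lemmas. Since

$$\sum_{s>n}\frac1{s(s-1)}=\frac1n,\qquad\sum_{s>n}\frac1{s^2(s-1)}\ge\frac1{2n(n+1)},$$

we obtain (5.1). The bound on the redundancy follows from (1.2) and Theorem 5. $\square$

The estimate also shows that no convex model is asymptotically easier than the simplex.

**Corollary 9** *Every compact convex model of dimension $d$ on a finite alphabet satisfies $\lim_{n\to\infty}L_n=d$.*

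PROOF. Theorem 5 gives $L_n\le d$. Fix a point $u_0$ in the relative interior of $\mathcal F$. By (1.2) and (5.1) there are rules with

$$nR_n(q,u)\le L_n-\frac d2+o(1)$$

uniformly for $u\in\mathcal F$ near $u_0$. For these sources $R_n$ is the expected Kullback–Leibler distance $\mathrm{KL}(u,q)$. Replacing $q$ by a minimizer $\hat f$ of $\mathrm{KL}(\cdot,q)$ in $\mathcal F$ does not increase this distance [8].

Let $|\cdot|$ be the Fisher norm at $u_0$, and fix $M,c>0$. Taylor's formula and convexity in $f$ show that

$$2n\,\mathrm{KL}(u,f)\ge\min\{M,n|f-u|^2\}-o(1)$$

uniformly for $f\in\mathcal F$ and $|u-u_0|\le c/\sqrt n$. The local asymptotic minimax theorem [19, Theorem 8.11] states that any estimators satisfy

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|u-u_0|\le c/\sqrt n}E_u\min\{M,n|\hat f-u|^2\}\ge E\min\{M,\chi_d^2\}.$$

Letting $M\to\infty$ yields $\liminf L_n-d/2\ge d/2$. $\square$

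## 6 An Application to Models with Few Parameters

Models with hidden variables are usually not convex, and for them we return to Theorem 1. Let the alphabet have $k$ symbols. The *pseudo-dimension* of $\mathcal F$ is the largest number of inequalities of the form $f_j>t$ whose truth values can be prescribed arbitrarily by the choice of $f\in\mathcal F$. Assume that it is at most $d$, where $1\le d\le k$.

To estimate (2.5), fix $p$ and put $\tau=d/(6k\sqrt n)$. We round each $f\in\mathcal F$ upwards to a vector $v$ by

$$\sqrt{v_j}=\sqrt{p_j}+\tau b_j,\qquad b_j=\big\lceil(\sqrt{f_j}-\sqrt{p_j})/\tau\big\rceil .$$

**Lemma 10** *If $T\ge d$ is an integer, then at most $(2e^2kT/d^2)^d$ of the resulting vectors $b$ satisfy $\|b\|_1\le T$.*

PROOF. Encode $b$ by the set of pairs $(j,i)$ with $0<i\le b_j$ or $b_j\le i<0$. Membership of a given pair is an inequality $f_j>t$ or its negation. By Pajor's lemma [17], a finite family of sets shatters at least as many sets as it has members.

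A shattered set has at most $d$ elements, and their indices $j$ are distinct. It is contained in a member of the family, so the sum of its values $|i|$ is at most $T$. The number of such sets is bounded by

$$\sum_{s\le d}2^s\binom ks\binom Ts\le2^d\Big(\frac{ek}d\Big)^d\Big(\frac{eT}d\Big)^d.\qquad\square$$

From now on $h(v,p)=\|\sqrt v-\sqrt p\|_2$. Let $X_1,\dots,X_n$ be drawn from $p$, with relative frequencies $\hat p$, and define

$$Y_v:=e^{-n(\|v\|_1-1)}\prod_i\frac{v(X_i)}{p(X_i)} .$$

We use $\log(f_j/v_j)\le-(v_j-f_j)/v_j$ together with

$$0\le v_j-f_j\le2\tau\sqrt{v_j},\qquad 1-\frac{\hat p_j}{v_j}\le\frac{2\,|\sqrt{v_j}-\sqrt{\hat p_j}|}{\sqrt{v_j}} .$$

This gives

$$\prod_i\frac{f(X_i)}{p(X_i)}\le Y_v\exp\Big(n\sum_{v_j>0}(v_j-f_j)\Big(1-\frac{\hat p_j}{v_j}\Big)\Big)\le Y_v\exp\big(4\tau n\sqrt k\,h(v,\hat p)\big).$$

With $\gamma=\frac d3\sqrt{n/k}$ it follows that

$$\big(F(X)/p^n(X)\big)^{1/2}\le\sum_ve^{\gamma h(v,p)}\;Y_v^{1/2}\;e^{\gamma h(\hat p,p)}, \tag{6.1}$$

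where the sum runs over the distinct rounded vectors.

The three factors are treated separately. Since $d\le k$,

$$\gamma h(v,p)\le\frac{n\,h(v,p)^2}{12}+\frac d3 .$$

Next, $v_j^{3/4}p_j^{1/4}\le\frac12(v_j+\sqrt{v_jp_j})$ implies

$$EY_v^{3/4}\le\exp\Big(n\sum_j\big[v_j^{3/4}p_j^{1/4}-\tfrac34v_j-\tfrac14p_j\big]\Big)\le e^{-nh(v,p)^2/4}.$$

For the last factor we apply Theorems 1 and 5 to the full simplex. By (2.5) and $h^2\le\mathrm{KL}$ they give $Ee^{nh(\hat p,p)^2/2}\le e^k$. Since $3\gamma h\le\frac dk\cdot\frac{nh^2}2+\frac d2$, Jensen's inequality yields

$$Ee^{3\gamma h(\hat p,p)}\le e^{3d/2}.$$

Hölder's inequality with the exponents $3/2$ and $3$ now turns (6.1) into

$$E\big(F(X)/p^n(X)\big)^{1/2}\le e^{5d/6}\sum_ve^{-nh(v,p)^2/12}\le e^{5d/6}\sum_b\exp\Big(-\frac{d^2\|b\|_1^2}{432\,k^3}\Big).$$

Choose $T=\lceil21k^{3/2}d^{-1/2}\rceil\le22k^{3/2}d^{-1/2}$. The terms with $lT\le\|b\|_1<(l+1)T$ are at most $e^{-l^2d}$, and Lemma 10 bounds their number. As $\sum_{l\ge0}(l+1)e^{-l^2}<2$, we arrive at

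$$e^{S_n}\le\big(88\,e^{17/6}(k/d)^{5/2}\big)^d\le(20k/d)^{5d/2}$$

for all $n$.

A matching lower bound comes from sparse sources; cf. [15]. Let $n\ge d$ and $k>2d$. Form $d$ disjoint blocks of $M=\lfloor(k-1)/d\rfloor$ symbols. Choose one symbol from each block, give it the probability $1/n$, and put the remaining mass on a fixed extra symbol. These sources form a model of pseudo-dimension at most $d$.

Let the choices be uniform and independent. With probability $\frac dn(1-\frac1n)^{n-1}\ge\frac d{en}$, the last symbol lies in a block that is absent from the sample. Given this block and the sample, the symbol has entropy $\log M$, whereas it is determined once the source is known. Hence every rule has an average redundancy of at least $d\log M/(en)$.

In combination with Theorem 1 we have proved the following.

**Theorem 11** *Every model on $k$ symbols of pseudo-dimension at most $d$, $1\le d\le k$, satisfies*

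$$L_n\le30\,d\log\frac{20k}d\qquad\text{for all } n .$$

*Its minimax redundancy over all sources is therefore at most $\frac{30d}n\log\frac{20k}d$. For $n\ge d$ and $k>2d$ this bound is optimal up to an absolute factor, even for sources in the model.*

By Warren's bound on sign patterns [20], a model whose probabilities are polynomials of degree at most $D$ in $r$ parameters has pseudo-dimension $O(r\log 2D)$. Theorem 11 thus covers finite mixtures of product distributions and Bayesian networks with hidden nodes. Its bound contains no factor $\log n$, and it holds uniformly at the singular points of such models and at the boundary of the simplex.
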